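\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\cost}{\mathsf{cost}}
\DeclareMathOperator{\opt}{\mathsf{opt}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The optimal size of coresets for\\ constrained $k$-means clustering in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coresets for $k$-means in $\R^d$, with $d$ fixed, that stay valid under every
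constraint on the number of points of each color in each cluster. This covers capacities,
lower bounds and fairness. For $n$ points with $\ell$ colors, Schmidt and Wargalla obtained
size $O(\ell k\eps^{-d}\log n)$, and recent work of Prabhu, Schwiegelshohn and Shyam gives
$\tilde O(\ell k\eps^{-2})$. We show that the quadratic dependence on $1/\eps$ can be beaten
unless $n$ is exponentially large. For $k\ge2$, the worst-case size is
\[
  \ell\,k\;\eps^{-\frac{2d}{d+3}}\;\min\{\log n,\eps^{-2}\}^{\frac{3}{d+3}}
\]
up to factors polylogarithmic in $\ell k/\eps$, as soon as $n$ exceeds a fixed polynomial in
$\ell k/\eps$. In particular, the power of $\log n$ is tight. Our coresets are weighted
subsets of the input, can be computed in polynomial time and can be maintained in a stream.
The main tool is a theorem on the linear approximation of convex functions on an arbitrary
point set when their slopes are bounded only in mean square.
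\end{abstract}

\section{Introduction}

Let $P\subset\R^d$ be a set of $n\ge 2$ points. In the $k$-means problem we choose centers
$C=(c_1,\dots,c_k)$ and an assignment $\alpha\colon P\to\{1,\dots,k\}$, and we pay
\[
  \sum_{p\in P}|p-c_{\alpha(p)}|^2 .
\]
In a constrained variant only some assignments are admissible, so a point may have to use a
center far away from it. Throughout the paper $d$ is fixed, and all implicit constants,
including those in exponents, depend on $d$ only.

\begin{example}
Capacities and lower bounds prescribe an interval for the size of each cluster.
\end{example}

\begin{example}
In fair clustering every point has one of $\ell$ colors, and the proportion of each color in
each cluster must lie in a given range.
\end{example}

In both examples, admissibility depends only on how many points of each color go to each
center. A summary that preserves the cost for all values of these numbers therefore serves
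all such constraints at once.

A \emph{weighted set} is a finitely supported function $\mu\colon\R^d\to\R_{\ge0}$. The
points of its support are its \emph{atoms}, and their number is its \emph{size}. We write
$\ip{\mu}{f}=\sum_p\mu(p)f(p)$. A \emph{load vector} $K\in\R_{\ge0}^k$ has the same total
weight as $\mu$, and
\[
  \cost_K(\mu,C)=\min\Big\{\sum_{p,i}\pi(p,i)|p-c_i|^2 \;:\;
  \pi\ge0,\ \sum_i\pi(p,i)=\mu(p),\ \sum_p\pi(p,i)=K_i\Big\}.
\]
The minimum over all $K$ and $C$ is the unconstrained optimum $\opt_\mu$. A colored weighted
set is a tuple $\mu=(\mu_1,\dots,\mu_\ell)$. In that case $K$ is a matrix whose columns
$K^1,\dots,K^\ell$ are load vectors for the colors, and
$\cost_K(\mu,C)=\sum_j\cost_{K^j}(\mu_j,C)$.

\begin{definition}\label{def:coreset}
A colored weighted set $\nu$ is a \emph{$(k,\eps)$-color coreset} for $\mu$ if it has the
same total weight in each color and
\[
  |\cost_K(\nu,C)-\cost_K(\mu,C)|\le\eps\cdot\cost_K(\mu,C)
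  \qquad\text{for all $C$ and $K$.}
\]
For $\ell=1$ we call it a \emph{$(k,\eps)$-size coreset}.
\end{definition}

This is the definition used in~\cite{HLLW25,PSSW26,PSS26}. If weights and loads are
integers, then some optimal $\pi$ is integral. So a coreset with integer weights is also one
in the sense of~\cite{SSS19,SW21}. The following two bounds are our point of departure.

\begin{theorem}[Known results in fixed dimension]\label{thm:known}
Every set of $n$ points with $\ell$ colors has a $(k,\eps)$-color coreset
\begin{itemize}
\item of size $O(\ell k\eps^{-d}\log n)$, computable in a stream (Schmidt and
      Wargalla~\cite{SW21}), and
\item of size $\tilde O(\ell k\eps^{-2})$ (Prabhu, Schwiegelshohn and
      Shyam~\cite[Theorem~1.1]{PSS26}, applied to each color).
\end{itemize}
\end{theorem}

The first bound comes from moving points by short distances, and the second from sampling.
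For $d\ge2$, neither goes below $\eps^{-2}$. Our main result does so in every dimension.

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1/2)$. There is a randomized polynomial-time algorithm that, given $n$
points in $\R^d$ with $\ell$ colors, computes with probability at least $1-\delta$ a weighted
subset that is a $(k,\eps)$-color coreset of size
\[
  \ell k\,\eps^{-\frac{2d}{d+3}}(\log n)^{\frac3{d+3}}
  \cdot\log^{O(1)}\Big(\frac{2\ell k\log n}{\eps\delta}\Big)+O(\ell k\log n).
\]
If $d\ge3$, all weights are integers.
\end{theorem}

If $\log n\le\eps^{-2}$, the last term is dominated by the first. At $\log n=\eps^{-2}$ the
bound meets that of~\cite{PSS26}. Table~\ref{tab} shows the first few dimensions.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $d=1$ & $d=2$ & $d=3$\\
\midrule
\cite{SW21} & $\eps^{-1}\log n$ & $\eps^{-2}\log n$ & $\eps^{-3}\log n$\\
\cite{PSS26} & $\eps^{-2}$ & $\eps^{-2}$ & $\eps^{-2}$\\
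Theorems~\ref{thm:main} and~\ref{thm:lower} & $\eps^{-1/2}\log^{3/4}n$
 & $\eps^{-4/5}\log^{3/5}n$ & $\eps^{-1}\log^{1/2}n$\\
\bottomrule
\end{tabular}
\caption{Coreset size divided by $\ell k$ for $\log n\le\eps^{-2}$, up to powers of
$\log(\ell k/\eps)$.}\label{tab}
\end{table}

None of the factors can be improved, even by coresets that use arbitrary points and real
weights and that only have to handle integer loads.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For $k\ge2$, $\ell\ge1$ and every
integer $1\le L\le c\,\eps^{-2}$, there is a set of at most $\ell k\,\eps^{-O(L)}$ points in
$\R^d$ with $\ell$ colors for which every $(k,\eps)$-color coreset has size
\[
  \Omega\Big(\ell k\,\eps^{-\frac{2d}{d+3}}L^{\frac3{d+3}}\big/\log(1/\eps)\Big).
\]
\end{theorem}

Suppose that $\eps$ is small and $n\ge\ell k\eps^{-a}$ for a large constant $a$. Then we can
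take $L=\Omega(\min\{\log n/\log(\ell k/\eps),\,\eps^{-2}\})$. Together with
Theorems~\ref{thm:known} and~\ref{thm:main}, this gives the formula in the abstract.

To see where the difficulty lies, consider a cluster of radius $1$ and weight $1$. A
constraint may send an $\eta$-fraction of it to a center at distance $\eta^{-1/2}$ without
changing the order of the cost. On that fraction, the cost of a point varies with slope
$\eta^{-1/2}$. So the functions whose sums we must preserve are, apart from a common
quadratic term, concave with slopes that are bounded only in mean square. That is enough for
sampling. To do better one has to exploit concavity, and the usual geometric tools need a
uniform bound on the slopes. Lemma~\ref{lem:width} shows that the mean square suffices.

Our results have two limitations. They concern $k$-means only, whereas~\cite{SW21} also
treats $k$-median. Moreover, for $d\le2$ we reach the optimal size only with real weights.
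Integer weights are available there at the size stated for $d=3$.

\paragraph*{Closely related work}

Color coresets are due to Schmidt, Schwiegelshohn and Sohler~\cite{SSS19}, and Schmidt and
Wargalla~\cite{SW21} showed that they capture a wide range of constraints. Huang, Jiang and
Vishnoi~\cite{HJV19} obtained $O(k^3\eps^{-d-1})$ points per color. Bounds independent of
both $n$ and $d$ were developed in~\cite{BCJ22,HLLW25,PSSW26}, and~\cite{PSS26} determined
the optimal one to be $\tilde\Theta(k\eps^{-2}\min\{k,\eps^{-2}\})$. The second bound in
Theorem~\ref{thm:known} is the result of~\cite{PSS26} for doubling metrics. The matching
lower bound quoted there needs dimension $\Omega(\log(1/\eps))$. For unconstrained clustering
with one center, subquadratic bounds in fixed dimension appear in~\cite{BCJ22,HHHW23}.

We take the decomposition into rings from~\cite{HPM04,Chen09}, and the idea of analyzing the
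dual of the assignment problem from Prabhu, Schwiegelshohn, Shyam and
Waingarten~\cite{PSSW26}. The exponent $2d/(d+3)$ is known from the approximation of zonoids
in $\R^{d+1}$~\cite{BLM89,Mat96}. That problem corresponds to Lipschitz convex functions with
two linear pieces, and our repeated reweighting follows the outline of
Matou\v{s}ek~\cite{Mat96}. Our minimax argument plays the role that iterative reweighting has
in~\cite{CW89}. The lower bound combines a Fourier argument in the spirit
of~\cite{BLM89,LLW23} with far-apart copies of an instance that has many scales, as
in~\cite{HHHW23}. Further tools are credited where we use them.

\section{Coresets for size constraints}\label{sec:size}

In this section there is only one color. We first recall the movement theorem of Schmidt and
Wargalla. It also holds for real weights and loads, because $\cost_K(\mu,C)^{1/2}$ is the
quadratic Wasserstein distance between $\mu$ and the centers weighted by $K$.

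\begin{theorem}[\cite{SW21}]\label{thm:move}
Let $\eps\in(0,1)$. If $\nu$ arises from $\mu$ by moving weight, and the weighted sum of the
squared distances moved is at most $(\eps/4)^2\opt_\mu$, then $\nu$ is a $(k,\eps)$-size
coreset for $\mu$.
\end{theorem}

We will make much larger changes, but random ones. Their effect is measured on the following
functions.

\begin{definition}
The \emph{dual function} with centers $C$ and prices $\lambda\in\R^k$ is
\[
  f(x)=\min_i\big(|x-c_i|^2-\lambda_i\big).
\]
We write $\varrho_f(x)$ for the smallest distance from $x$ to a center that attains this
minimum.
\end{definition}

Linear programming duality gives
\begin{equation}\label{eq:dual}
  \cost_K(\mu,C)=\max_{\lambda}\Big(\ip{\mu}{f}+\sum_iK_i\lambda_i\Big).
\end{equation}
If $\lambda$ is optimal, then an optimal assignment sends weight only to centers that attain
the minimum in $f$. In that case
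\begin{equation}\label{eq:slack}
  \ip{\mu}{\varrho_f^2}\le\cost_K(\mu,C).
\end{equation}

We view functions on the support of $\mu$ as vectors. For a positive semidefinite quadratic
form $\cE$, we call a random vector $y$ \emph{$\cE$-subgaussian} if
$\E\, e^{\ip yf}\le e^{\cE(f)}$ for all vectors $f$.

\begin{theorem}\label{thm:random}
Let $\eps,\delta\in(0,1)$, let $\mu$ have size $N$, and put
$\kappa=k\log(2kN)+\log(1/\delta)$. Let $y$ be an $\cE$-subgaussian vector that always
satisfies $\sum_py(p)=0$ and $\mu+y\ge0$. Suppose that, for a sufficiently small constant
$c$, every dual function satisfies
\[
  \cE(f)\le\frac{c\,\eps^2}{\kappa}\,\opt_\mu\cdot\big(\opt_\mu+\ip{\mu}{\varrho_f^2}\big).
\]
Then $\mu+y$ is a $(k,\eps)$-size coreset for $\mu$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
A dual function is $|x|^2$ plus a minimum of $k$ affine functions. For each atom, record the
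first index that attains the minimum. This record is determined by the signs of at most
$Nk^2$ linear forms in the $k(d+1)$ coefficients, so there are $(2kN)^{O(k)}$ records. On the
support of $\mu$, the dual functions with a given record lie in a linear space $U$ of
dimension at most $k(d+1)+1$.

For a fixed vector $f$, Markov's inequality gives
$\Pr[\,|\ip yf|>2\sqrt{s\cE(f)}\,]\le2e^{-s}$, and $\ip yf=0$ almost surely if $\cE(f)=0$. We
apply this to a basis of the kernel of $\cE$ in $U$, and to a $\frac12$-net of the unit ball
of $\sqrt{\cE}$ in a complement of that kernel. The net needs at most $5^{\dim U}$ elements.
By a union bound, with probability at least $1-\delta$ all dual functions satisfy
\begin{equation}\label{eq:uniform}
  |\ip yf|\le O\big(\sqrt{\kappa\cE(f)}\big)
  \le\frac\eps8\sqrt{\opt_\mu\cdot(\opt_\mu+\ip\mu{\varrho_f^2})}.
\end{equation}

Assume \eqref{eq:uniform}, and fix $C$ and $K$. Prices that are optimal for $\mu+y$ may have
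a huge value of $\ip\mu{\varrho_f^2}$, so we pass from $\mu$ to $\mu+y$ gradually. The
function $F(t)=\cost_K(\mu+ty,C)$ is continuous and piecewise linear on $[0,1]$. Let $F^*$ be
its maximum, and note that $F^*\ge F(0)\ge\opt_\mu$.

Suppose that $F$ is differentiable at $t\in(0,1)$, and let $f$ be an optimal dual function
for $\mu+ty$. By \eqref{eq:dual} we have $F'(t)=\ip yf$. Since $\mu+ty\ge(1-t)\mu$,
inequality~\eqref{eq:slack} gives $\ip\mu{\varrho_f^2}\le F^*/(1-t)$. Therefore
\[
  |F'(t)|\le\frac\eps8F^*\sqrt{\frac2{1-t}}.
\]
Integration yields $|F(t)-F(0)|\le\eps F^*/2$ for all $t$. Hence $F^*\le2F(0)$, and so
$|F(1)-F(0)|\le\eps F(0)$.
\end{proof}

To make $\cE$ small, we choose $y$ orthogonal or nearly orthogonal to a subspace that almost
contains all dual functions. The next lemma provides this subspace. It is the core of the
paper, and we prove it in Appendix~\ref{app:width}. Distances in $\R^A$ are Euclidean.

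\begin{lemma}\label{lem:width}
Let $A\subset\R^d$ be a set of $m\ge2$ points with diameter at most $r$, and let
$1\le M\le m$ be an integer. In polynomial time one can compute a subspace
$V_M\subseteq\R^A$ of dimension at most $M$ that contains the constants and has the following
property. For every convex function $\phi\colon\R^d\to\R$ and every choice of subgradients
$g(p)\in\partial\phi(p)$,
\[
  \dist(\phi,V_M)^2\le M^{-3/d}\,\log^{O(1)}(2m)\cdot r^2\sum_{p\in A}|g(p)|^2 .
\]
\end{lemma}

For integer weights we also use the Gram--Schmidt walk.

\begin{theorem}[\cite{BDGL18}]\label{thm:gsw}
Given vectors $v_i$ of Euclidean norm at most $1$, one can sample signs $\sigma_i\in\{\pm1\}$
in polynomial time such that $\E\exp\ip{\theta}{\sum_i\sigma_iv_i}\le\exp(20\|\theta\|^2)$
for all $\theta$.
\end{theorem}

We can now thin out a weighted set that lies in a ball. As is customary, we treat Gaussian
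samples and solutions of convex quadratic programs as exact. Both are used only for $d\le2$.

\begin{lemma}\label{lem:step}
There is a constant $m_0$ with the following property. Let $\mu$ have size $m\ge m_0$ and
total weight $T$, and let its atoms lie in a ball of radius $r$. In polynomial time one can
sample a vector $y$ on the support of $\mu$, with $\sum_py(p)=0$ and $\mu+y\ge0$, such that
\begin{enumerate}
\item the expected size of $\mu+y$ is at most $m-\Omega(m/\log m)$,
\item $y$ is $\cE$-subgaussian for a form $\cE$ that satisfies, for every dual function $f$,
\[
  \cE(f)\le Tr^2\,m^{-1-3/d}\,\log^{O(1)}(m)\cdot\ip{\mu}{r^2+\varrho_f^2},
\]
\item $y$ is integral if $\mu$ is integral and $d\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
At least $m/2$ atoms have weight at most $2T/m$. We divide them into the class of
\emph{tiny} atoms, of weight at most $T/m^4$, and $O(\log m)$ classes whose weights lie in an
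interval $(w,2w]$ with $w\le 2T/m$. Let $A$ be the largest class, and let
$m'=|A|=\Omega(m/\log m)$. The vector $y$ will be supported on $A$.

For two atoms $p,q$ let $u_{pq}=\min\{\mu(p),\mu(q)\}(e_p-e_q)$, where $e_p$ denotes a unit
vector of $\R^A$. Adding $u_{pq}$ with a uniformly random sign keeps all weights nonnegative,
and it removes an atom with probability at least $1/2$.

\emph{Tiny atoms.} If $A$ is the tiny class, we pair up its atoms and let $y$ be the sum of
the vectors $u_{pq}$ with independent random signs. We can take
$\cE(f)=\frac12\sum\ip{u_{pq}}f^2$. Using the center of $p$ also for $q$ shows that
$f(q)-f(p)\le4r^2+4r\varrho_f(p)$, and the same holds with $p$ and $q$ exchanged. Thus
$\cE(f)=O(Tr^2m^{-4})\ip\mu{r^2+\varrho_f^2}$. This suffices since $4\ge1+3/d$.

From now on the weights in $A$ lie in $(w,2w]$. Let $o$ be the center of the ball. A dual
function has the form $f(x)=|x-o|^2-\phi(x)$, where $\phi$ is convex and has a subgradient of
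norm at most $2(r+\varrho_f(p))$ at each $p\in A$. We apply Lemma~\ref{lem:width} to both
convex terms and get
\begin{equation}\label{eq:dist}
  w^2\dist(f,V_M)^2\le M^{-3/d}\,\Xi,\qquad\text{where}\quad
  \Xi=\frac{Tr^2}{m}\log^{O(1)}(m)\,\ip\mu{r^2+\varrho_f^2}.
\end{equation}

\emph{The case $d\le2$.} Let $V=V_{\lfloor m'/2\rfloor}$. Following
Rothvoss~\cite{Rot17}, we draw $\gamma\in\R^A$ with independent centered Gaussian entries of
standard deviation $\sigma=8w$. We let $y=y(\gamma)$ be the nearest point to $\gamma$ in the
symmetric polytope
\[
  \{y\in V^\perp:|y(p)|\le\mu(p)\text{ for all }p\in A\}.
\]
The map $\gamma\mapsto\ip{y(\gamma)}f$ is odd and $\dist(f,V)$-Lipschitz. By Gaussian
concentration we can take $\cE(f)=\frac12\sigma^2\dist(f,V)^2$, so \eqref{eq:dist} gives the
second claim.

Let $X$ be the number of $p\in A$ with $|y(p)|=\mu(p)$. Almost everywhere, the Jacobian of
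$y(\gamma)$ is the orthogonal projection onto the direction space of the smallest face that
contains $y(\gamma)$. Its trace is therefore at least $m'/2-X$. Gaussian integration by parts
gives
\[
  \sigma^2(m'/2-\E X)\le\E\ip\gamma y\le2w\,\E\|\gamma\|_1\le2w\sigma m'.
\]
Hence $\E X\ge m'/4$. By symmetry, at least $m'/8$ atoms disappear in expectation.

\emph{The case $d\ge3$.} Let $J=\lceil\log_2m'\rceil$. Put $U_j=V_1+V_2+V_4+\dots+V_{2^j}$
for $0\le j<J$ and $U_J=\R^A$, so that $U_0$ consists of the constants. For $j\ge1$, let
$\Pi_j$ be the orthogonal projection onto $U_j\cap U_{j-1}^\perp$. It has rank at most $2^j$.
Define
\[
  \Sigma=\sum_{j=1}^J\sqrt{m'/2^j}\;\Pi_j,\qquad \Sigma^+=\sum_{j=1}^J\sqrt{2^j/m'}\;\Pi_j .
\]
Since $\tr\Sigma^2\le m'J$, at least half of the atoms $p\in A$ satisfy
$\|\Sigma e_p\|^2\le2J$. We pair up these atoms, so that
$\|\Sigma u_{pq}\|^2\le32w^2J$ for every pair. We choose signs for the vectors
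$\Sigma u_{pq}$ by Theorem~\ref{thm:gsw} and multiply all of them by one further uniform
sign. Let $y$ be the corresponding signed sum of the $u_{pq}$. This proves the first and the
third claim.

As $y$ is orthogonal to the constants, $\ip yf=\ip{\Sigma y}{\Sigma^+f}$. So we can take
$\cE(f)=640\,w^2J\,\|\Sigma^+f\|^2$. We have $\|\Pi_jf\|\le\dist(f,V_{2^{j-1}})$, and
therefore \eqref{eq:dist} and $d\ge3$ give
\[
  w^2\|\Sigma^+f\|^2\le\sum_{j=1}^J\frac{2^j}{m'}\,2^{-3(j-1)/d}\,\Xi
  =O\big(J\,m'^{-3/d}\,\Xi\big).\qedhere
\]
\end{proof}

The bound in Lemma~\ref{lem:step} does not depend on the number of centers that serve the
ball. We can therefore treat many balls at once and pay the factor $\kappa$ of
Theorem~\ref{thm:random} only once. This is why the size stays linear in $k$. Below, the
\emph{spread} of a point set is the ratio of its largest to its smallest nonzero distance.

\begin{theorem}\label{thm:size}
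Let $\eps,\delta\in(0,1/2)$, $L\ge1$ and $\Lambda=\log_2(2kL/(\eps\delta))$. Suppose that
$\mu$ has integer weights of total at most $2^L$, or that its support has spread at most
$2^L$. Then one can compute in polynomial time, with probability at least $1-\delta$, a
$(k,\eps)$-size coreset for $\mu$ of size
\[
  k\,\eps^{-\frac{2d}{d+3}}L^{\frac3{d+3}}\Lambda^{O(1)}+O(kL).
\]
Its atoms are atoms of $\mu$. It is integral if $\mu$ is integral and $d\ge3$.
\end{theorem}

\begin{proof}
Let $n$ be the total weight. By local search~\cite{KMN04} we find $k$ centers among the atoms
whose unconstrained cost is $W=O(\opt_\mu)$. If $W=0$, we return $\mu$. Otherwise we group
the atoms by their nearest center and by the least $j\ge0$ such that their distance to it is
at most $2^j\sqrt{W/n}$. We call the groups \emph{rings}. Under either assumption there are
$O(kL)$ nonempty rings. For a ring $Q$, let $r_Q=2^j\sqrt{W/n}$ be its radius, $T_Q$ its
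weight and $\theta_Q=T_Qr_Q^2$. Then $\sum_Q\theta_Q\le5W$.

In each ring we move all weight to a maximal $c\eps r_Q$-separated subset of its atoms, where
$c$ is a small constant. By Theorem~\ref{thm:move}, the result is a $(k,\eps/4)$-size
coreset. It has $O(\eps^{-d})$ atoms per ring and $N=O(kL\eps^{-d})$ atoms in total.

We now run $R=O(\Lambda^2)$ rounds. Let $\beta=\eps^2/(k\Lambda^{a})$ for a large constant
$a$. A ring is \emph{active} while its size exceeds
\[
  M_Q=m_0+\Big(\frac{\theta_Q}{\beta W}\Big)^{\frac d{d+3}}.
\]
In each round we apply Lemma~\ref{lem:step} independently to every active ring. This does not
change the numbers $T_Q$. The expected number of atoms in active rings shrinks by a factor of
$1-\Omega(1/\Lambda)$ per round. So with probability at least $1-\delta/2$ no ring is active
at the end. By H\"older's inequality, the size is then at most
\[
  \sum_QM_Q\le O(kL)+O(kL)^{\frac3{d+3}}\,(5/\beta)^{\frac d{d+3}},
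\]
which is the claimed bound.

Consider a round that starts with the weighted set $\mu'$. An active ring of size $m$
satisfies $\theta_Qm^{-1-3/d}\le\beta W$. By independence the quadratic forms of the rings
add up, so the total change is $\cE$-subgaussian with
\[
  \cE(f)\le\Lambda^{O(1)}\beta W\big(5W+\ip{\mu'}{\varrho_f^2}\big)
\]
for all dual functions $f$. Suppose that $\opt_{\mu'}\ge\opt_\mu/2$. Then
$W=O(\opt_{\mu'})$. If $a$ is large enough, Theorem~\ref{thm:random} shows that the round
produces a $(k,\eps/(8R))$-size coreset for $\mu'$ with probability at least
$1-\delta/(2R)$. As long as all rounds succeed, the accumulated distortion lies between
$(1-\frac\eps4)(1-\frac\eps{8R})^R\ge1-\eps$ and $(1+\frac\eps4)(1+\frac\eps{8R})^R\le1+\eps$.
In particular, the assumption on $\opt_{\mu'}$ remains true. A union bound over the rounds
completes the proof.
\end{proof}

\section{Coresets for color constraints}

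Colors can be handled one at a time, as in~\cite{HJV19}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:size} to each color class, with $L=\log_2n$ and failure probability
$\delta/\ell$. For fixed $C$ and $K$, the cost is a sum of $\ell$ nonnegative terms, and each
of them is preserved up to a factor of $1\pm\eps$.
\end{proof}

A \emph{color constraint} in the sense of~\cite{SSS19,SW21} is a set $\mathbf K$ of integer
load matrices, and $\cost_{\mathbf K}(P,C)=\min_{K\in\mathbf K}\cost_K(P,C)$. The guarantee
of Definition~\ref{def:coreset} passes to this minimum.

\begin{corollary}\label{cor:all}
The coreset of Theorem~\ref{thm:main} preserves $\cost_{\mathbf K}(P,C)$ up to a factor of
$1\pm\eps$, simultaneously for all center sets $C$ and all color constraints $\mathbf K$.
\end{corollary}

Thus the new size applies to all constraints encoded in~\cite{SW21}. These include lower
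bounds, capacities, fairness, diversity and link constraints, as well as $z$ outliers with
$k+z$ in place of $k$.

The colors share their centers, so one might hope to save on the factor $\ell$.
Theorem~\ref{thm:lower} rules this out. Its proof, in Appendix~\ref{app:lower}, uses a point
set on which every small summary errs on average over all directions. A single direction then
exposes errors in many colors at once.

\section{Streaming algorithms for constrained $k$-means}

Size coresets can be merged~\cite{SSS19,SW21}. For real weights this follows from the
identity
\[
  \cost_K(\mu+\mu',C)=\min_{K'+K''=K}\big(\cost_{K'}(\mu,C)+\cost_{K''}(\mu',C)\big),
\]
where $K'$ and $K''$ range over load vectors for $\mu$ and $\mu'$.

\begin{corollary}
For an insertion-only stream of at most $n$ points with $\ell$ colors and spread at most
$\Delta$, one can maintain a $(k,\eps)$-color coreset in polynomial time and with probability
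at least $1-\delta$, while storing
\[
  \ell k\,\eps^{-\frac{2d}{d+3}}\,\log^{O(1)}\big(n\Delta/(\eps\delta)\big)
\]
weighted points. Updates use a further $(\eps^{-1}\log n)^{O(1)}$ words of temporary memory.
For $d\ge3$ the dependence on $\Delta$ can be omitted.
\end{corollary}

\begin{proof}
We may assume that $k,\ell\le n$. For each color we use merge and
reduce~\cite{BS80,HPM04}. The reduction is Theorem~\ref{thm:size} with accuracy
$\eps'=\Theta(\eps/\log n)$ and failure probability $\delta/(2n)$. Every intermediate coreset
is supported on input points, so we can use $L=\log_2(2\Delta)$. For $d\ge3$ it is integral,
so we can use $L=\log_2n$ instead. At any time we store $O(\log n)$ coresets per color, and
each input point passes through $O(\log n)$ reductions. The rings have $O(\eps'^{-d})$ atoms
when Lemma~\ref{lem:step} is applied, and they are processed one after the other. This bounds
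the temporary memory.
\end{proof}

By Corollary~\ref{cor:all}, centers that are $\alpha$-approximate for the coreset are
$\alpha\frac{1+\eps}{1-\eps}$-approximate for the stream. The constraint can be chosen after
the stream has ended, and it is not violated.

\appendix

\section{Convex functions are close to a small subspace}\label{app:width}

We prove Lemma~\ref{lem:width} in three steps. We first approximate a single convex function,
then a vector-valued one, and finally we apply the minimax theorem. For a parallelotope $B$
we write $2B$ for its dilate by a factor of $2$ about its center.

The first step is a version of the classical approximation theorem of Dudley~\cite{Dud74} and
Bronshtein and Ivanov~\cite{BI75} in which every piece has some room around it. Our proof
uses the centered sections of Caffarelli~\cite{Caf92}.

\begin{lemma}\label{lem:cover}
Let $F\colon[-2,2]^d\to\R$ be convex with $|F|=O(1)$, and let $0<h\le1$. Then $[-1,1]^d$ can
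be covered by $O(h^{-d})$ parallelotopes $B$ such that $2B\subseteq[-2,2]^d$ and $F$ is
within $h^2$ of an affine function on $2B$.
\end{lemma}

\begin{proof}
After scaling $h$ by a constant, it suffices to achieve error $O(h^2)$ for $h\le1/(2d)$. The
restriction of $F$ to $[-\frac32,\frac32]^d$ extends to an $O(1)$-Lipschitz convex function
on $\R^d$. Let $\Psi$ be this extension plus $|\cdot|^2$.

For $x\in[-1,1]^d$, let $g_x$ minimize the differentiable and coercive function
\[
  g\mapsto\int_{\R^d}\big(\Psi(x)+\ip gu+h^2-\Psi(x+u)\big)_+\,du .
\]
Put $a_x(z)=\Psi(x)+\ip{g_x}{z-x}$ and $S_x=\{u:\Psi(x+u)\le a_x(x+u)+h^2\}$. The gradient
vanishes at $g_x$, which says that the convex body $S_x$ has centroid $0$. Hence
$-S_x\subseteq dS_x$.

Let $u\in S_x$. Adding the defining inequalities for $u/d$ and $-u/d$ gives $|u|\le dh$.
Convexity of $\Psi-a_x$ on the segment from $x-u/d$ to $x+u$ gives
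$(\Psi-a_x)(x+u)\ge-dh^2$. Thus $\Psi\ge a_x-dh^2$ everywhere. It follows that $|g_x|=O(1)$
and that
\begin{equation}\label{eq:mono}
  \ip{g_x-g_{x'}}{x-x'}\ge-2dh^2\qquad\text{for all }x,x'\in[-1,1]^d.
\end{equation}

We group the points $x$ into $O(h^{-d})$ classes, according to the cube of a grid of side $h$
that contains $x+g_x$. Let $x,x'$ be in the same class. By \eqref{eq:mono}, both $|x-x'|$ and
$|g_x-g_{x'}|$ are $O(h)$. Since $a_{x'}(x)-a_x(x)\le dh^2$, we get $\Psi-a_x\le O(h^2)$ on
$x'+S_{x'}$. By convexity, $x'+S_{x'}\subseteq x+O(1)S_x$. This implies $x'-x\in O(1)S_x$ and
$S_{x'}\subseteq O(1)S_x$, and the same holds with $x$ and $x'$ exchanged.

By John's theorem, each class therefore has an origin-symmetric parallelotope $B_0$ such that
$2B_0\subseteq S_x$ for all its members $x$, and such that the class lies in a translate of
$O(1)B_0$. By a volume argument, $O(1)$ translates $x+B_0$ centered at members cover the
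class. On $x+2B_0\subseteq[-\frac32,\frac32]^d$, both $\Psi$ and $|\cdot|^2$ are within
$O(h^2)$ of affine functions.
\end{proof}

For the second step, think of a random convex function, and let $\Phi_p$ be its tangent at
$p$, viewed as an affine map into $L_2$. The gaps between the function and its tangents are
nonnegative random variables, so they have nonnegative inner products. This is the only
property we need.

\begin{lemma}\label{lem:patch}
Let $A\subset\R^d$ be a finite set of diameter at most $1$, and let $\mathcal H$ be a
Euclidean space of any dimension. For each $p\in A$, let $\Phi_p\colon\R^d\to\mathcal H$ be
affine and $1$-Lipschitz. Suppose that any two of the vectors
\[
  b(p,q)=\Phi_q(q)-\Phi_p(q),\qquad p,q\in A,
\]
have nonnegative inner product. Then for $0<H\le1/2$, the set $A$ can be split into
$H^{-d}\log^{O(1)}(2/H)$ parts with the following property. For each part there is a point
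$p_0\in A$ such that $\|b(p_0,p)\|\le H^{3/2}\log^{O(1)}(2/H)$ for all $p$ in the part.
\end{lemma}

\begin{proof}
We write $u\preceq v$ if $v-u$ lies in the convex cone generated by the vectors $b(p,q)$. By
assumption,
\begin{equation}\label{eq:acute}
  0\preceq u\preceq v\quad\text{implies}\quad\|u\|^2\le\ip uv
  \quad\text{and hence}\quad\|u\|\le\|v\|.
\end{equation}

Let $0<t\le\eta$. A \emph{$(t,\eta)$-patch} consists of a parallelotope $B$, a base point
$p_0\in A\cap B$, and a probability vector $\lambda^z$ on $A$ for each vertex $z$ of $2B$. We
require that
\[
  \bar z=\sum_q\lambda^z_q\,q\quad\text{satisfies}\quad|\bar z-z|\le t,
  \qquad
  \omega_z=\sum_q\lambda^z_q\,b(p_0,q)\quad\text{satisfies}\quad\|\omega_z\|\le\eta .
\]
We show that within a patch a single vector controls all slopes, and then use this to refine
the patch.

\emph{Bounds inside a patch.} Let $|\cdot|_B$ be the Euclidean norm in affine coordinates in
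which $B=[-1,1]^d$. Put $\omega=\sum_z\omega_z$, so that $\omega\succeq0$ and
$\|\omega\|\le2^d\eta$. For $p\in A\cap B$, let $D_p=\Phi_p-\Phi_{p_0}$. This map is affine
and $2$-Lipschitz, and $D_p(q)=b(p_0,q)-b(p,q)$ for all $q\in A$. In particular,
\begin{equation}\label{eq:vertex}
  D_p(\bar z)=\omega_z-\sum_q\lambda_q^z\,b(p,q)\preceq\omega .
\end{equation}
Every $x\in2B$ is a convex combination of the vertices. Hence $D_p(x)\preceq\omega+e$, where
$e$ denotes a vector of norm at most $2t$ that may change from one occurrence to the next.
For $x=p$ we have $D_p(p)=b(p_0,p)\succeq0$, so \eqref{eq:acute} gives
\begin{equation}\label{eq:goal}
  \|b(p_0,p)\|=O(\eta)\qquad\text{for all }p\in A\cap B.
\end{equation}

Now let $x\in2B$ and $s=|x-p|_B>0$. The point $x^*=p-(x-p)/s$ lies in $2B$, and so
\begin{equation}\label{eq:slope}
  D_p(p)-D_p(x)=s\big(D_p(x^*)-D_p(p)\big)\preceq s(\omega+e).
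\end{equation}
This has two consequences. First, let $x=z$ be a vertex. Then $s=O(1)$ and
$-D_p(z)\preceq s(\omega+e)$. By \eqref{eq:vertex}, the vector
$\sum_q\lambda^z_qb(p,q)$ lies between $0$ and a vector of norm $O(\eta)$ in the order
$\preceq$. Using \eqref{eq:acute}, and then \eqref{eq:vertex} again, we obtain
\begin{equation}\label{eq:bounded}
  \Big\|\sum_q\lambda^z_q\,b(p,q)\Big\|=O(\eta),\qquad
  \|D_p(x)\|=O(\eta)\quad\text{for all }x\in2B.
\end{equation}
Second, let $p,q\in A\cap B$ and $s=|p-q|_B$. We add \eqref{eq:slope} for $x=q$ to the same
inequality with $p$ and $q$ exchanged. This gives $b(p,q)+b(q,p)\preceq2s(\omega+e)$. By
\eqref{eq:acute}, we have $\|b(p,q)\|^2\le2s\ip\omega{b(p,q)}+4st\|b(p,q)\|$, and therefore
\begin{equation}\label{eq:pair}
  \|b(p,q)\|\le\sqrt{2s\ip\omega{b(p,q)}}+4st .
\end{equation}

\emph{Refining a patch.} Let $0<h\le1$. We claim that $A\cap B$ can be covered by
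$O(h^{-d})$ patches with parameters
\begin{equation}\label{eq:refine}
  t'=8h^2t,\qquad\eta'=O(h^{3/2}\eta+ht).
\end{equation}
For $p\in A\cap B$, consider the real affine function
\[
  \chi_p(x)=\eta^{-2}\ip\omega{D_p(x)}+|x|_B^2-|x-p|_B^2 .
\]
By \eqref{eq:bounded}, there is a constant $c_0$ such that $|\chi_p|\le c_0$ on $2B$. We give
each $q\in A\cap B$ the height $\chi_q(q)$, and each vertex of $2B$ the height $c_0+1$. For
any such point $v$, let $\gamma_p(v)$ be its height minus $\chi_p(v)$. Then
$\gamma_p(z)\ge1$ for each vertex $z$. For $q\in A\cap B$ we have
\[
  \gamma_p(q)=\eta^{-2}\ip\omega{b(p,q)}+|p-q|_B^2 ,
\]
where both terms are nonnegative. So \eqref{eq:pair} yields
\begin{equation}\label{eq:gap}
  \|b(p,q)\|\le\sqrt2\,\eta\,\gamma_p(q)^{3/4}+4t\,\gamma_p(q)^{1/2}.
\end{equation}

Let $F$ be the lower convex envelope of the heights on $2B$. For each $p\in A\cap B$ we have
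$\chi_p\le F\le c_0+1$ and $F(p)=\chi_p(p)$. We apply Lemma~\ref{lem:cover} to $F$ and keep
the parallelotopes that meet $A\cap B$. Let $B'$ be one of them, and choose a base point
$p\in A\cap B\cap B'$.

The function $F-\chi_p$ is nonnegative, vanishes at $p$, and is within $h^2$ of an affine
function on $2B'$. For $x\in2B'$, the point $x^*=p-(x-p)/3$ also lies in $2B'$, and
$x=4p-3x^*$. Hence the affine function is at most $7h^2$ at $x$, and $F-\chi_p\le8h^2$ on
$2B'$. By the definition of $F$, each vertex $z'$ of $2B'$ is thus a convex combination
$\sum_v\alpha_vv$ of points of $A\cap B$ and vertices of $2B$ such that
\[
  \sum_v\alpha_v\gamma_p(v)\le8h^2 .
\]
We define $\lambda^{z'}$ by replacing each old vertex $z$ in this combination with
$\lambda^z$. The old vertices have total coefficient at most $8h^2$, so
$|\bar z'-z'|\le8h^2t$. By \eqref{eq:bounded}, they contribute $O(h^2\eta)$ to
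$\|\omega_{z'}\|$. By \eqref{eq:gap} and Jensen's inequality, the points of $A\cap B$
contribute $O(h^{3/2}\eta+ht)$. This proves \eqref{eq:refine}.

\emph{Iteration.} Write $H=H_0^{2^I}$ with $H_0\in[\frac14,\frac12]$ and an integer $I\ge0$.
Let $H_i=H_0^{2^i}$, and let $a$ be a large constant. We claim that for each $i\le I$, the set
$A$ is covered by at most $a^iH_i^{-d}$ patches with
\[
  t=a^{i+1}H_i^2,\qquad\eta=a^{i+1}H_i^{3/2}.
\]
For $i=0$, take the cube of side $2$ around any $p_0\in A$, and concentrate every $\lambda^z$
on $p_0$. For the induction step, use \eqref{eq:refine} with $h=H_i$. Both terms in $\eta'$
then equal $a^{i+1}H_{i+1}^{3/2}$, and the claim follows. Finally,
$a^{I+1}=\log^{O(1)}(2/H)$, so \eqref{eq:goal} for $i=I$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
By scaling we may assume that $r=1$. Since $V_M$ will contain the constants, we may also
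assume that $\min_A\phi=0$. Then $0\le\phi(p)\le|g(p)|$ on $A$. In particular, the constants
alone suffice if $M$ is at most a fixed power of $\log(2m)$. We assume that $M$ is larger.

Regard $\xi=(\phi(p),g(p))_{p\in A}$ as a vector of variables. The linear forms
\[
  b_{pq}^\top\xi=\phi(q)-\phi(p)-\ip{g(p)}{q-p}
\]
are nonnegative whenever $\xi$ comes from a convex function. Define two compact convex sets
of symmetric matrices:
\begin{align*}
  \mathcal X&=\{X\text{ positive semidefinite}:\ \tr X\le1,\
     b_{pq}^\top Xb_{p'q'}\ge0\text{ for all }p,q,p',q'\in A\},\\
  \mathcal Y&=\{Y\in\R^{A\times A}\text{ with eigenvalues in }[0,1]:\ \tr Y\le(M-1)/2\}.
\end{align*}
Let $X_\phi$ be the block of $X$ that belongs to the variables $\phi(p)$. We claim that
\begin{equation}\label{eq:game}
  \max_{X\in\mathcal X}\ \min_{Y\in\mathcal Y}\ \tr\big((I-Y)X_\phi\big)
  \le M^{-3/d}\log^{O(1)}(2m).
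\end{equation}

Write $X\in\mathcal X$ as a Gram matrix. This assigns a vector in a Euclidean space
$\mathcal H$ to each variable. Substituting these vectors into $\phi(p)+\ip{g(p)}{x-p}$ gives
affine maps $\Phi_p\colon\R^d\to\mathcal H$. Their vectors $b(p,q)$ have pairwise nonnegative
inner products, and their Lipschitz constants $s_p$ satisfy $\sum_ps_p^2\le1$.

We round $\max\{s_p,m^{-1/2}\}$ up to a power of two, which we call $\hat s_p$. Then
$\sum_p\hat s_p^2\le8$, and the values $\hat s_p$ split $A$ into $O(\log(2m))$ classes. On
each class we apply Lemma~\ref{lem:patch} to the maps $\Phi_p/\hat s_p$. We choose
$H=M^{-1/d}\log^{O(1)}(2m)\le\frac12$ so that there are at most $(M-1)/(2d+2)$ parts in
total. Let $Y\in\mathcal Y$ be the orthogonal projection onto the functions that are affine
on every part. Then $\tr((I-Y)X_\phi)$ is the least squares error of approximating
$p\mapsto\Phi_p(p)$ by a map that is affine on every part. Using $\Phi_{p_0}$ on each part
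bounds this error by $\sum_p\hat s_p^2H^3\log^{O(1)}(2m)$. This proves \eqref{eq:game}.

By the minimax theorem, a single $Y\in\mathcal Y$ achieves the bound in \eqref{eq:game} for
all $X\in\mathcal X$. Finding it is a bilinear saddle point problem over two bounded sets
with semidefinite descriptions of polynomial size. Both sets have nonempty interior. For
$\mathcal X$ this holds because $\phi(x)=|x|^2$ makes all forms $b_{pq}$ with $p\ne q$
positive. An additive error of $m^{-3}$ is harmless, so the ellipsoid method finds a suitable
$Y$ in polynomial time.

Let $V_M$ be spanned by the constants and the eigenvectors of $Y$ with eigenvalue at least
$1/2$. Then $\dim V_M\le M$ and $\dist(\phi,V_M)^2\le2\phi^\top(I-Y)\phi$. If $\xi\ne0$ comes
from a convex function with $\min_A\phi=0$, then $\xi\xi^\top/\|\xi\|^2\in\mathcal X$ and
$\|\xi\|^2\le2\sum_p|g(p)|^2$. The lemma follows.
\end{proof}

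\section{Smaller color coresets do not exist}\label{app:lower}

Let $q$ be an integer and $N=q^d$. For a weighted set $\tau$, a unit vector $u$ and $K\ge0$,
let $S_\tau(u,K)$ be the largest value of $\sum_x\tau'(x)\ip ux$ over all $0\le\tau'\le\tau$
of total weight at most $K$. With $u$ uniformly random, we define the pseudometric
\[
  D(\tau,\tau')=\E_u\max_{K\in\{0,\dots,2N\}}|S_\tau(u,K)-S_{\tau'}(u,K)| .
\]

\begin{lemma}\label{lem:gadget}
There are constants $c_1,q_0>0$ such that for all $q\ge q_0$ and $\Gamma\ge N$ the following
holds. There is a set $G$ of $2N$ points, each of norm between $1$ and $O(q)$, such that
$D(G,\tau)\ge c_1\sqrt{N/q}$ for every weighted set $\tau$ that has at most
$s=c_1N/\log\Gamma$ atoms, all of norm at most $\Gamma$.
\end{lemma}

\begin{proof}
Let $z$ be a sign vector indexed by $i\in\{1,\dots,q\}^d$. For each $i$, the set $G_z$
contains $4i$ and $4i+3e_1$ if $z_i=1$, and it contains $4i+e_1$ and $4i+2e_1$ otherwise. The
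two pairs have the same sum. Therefore
\[
  R(u,t):=\sum_{x\in G_z}(\ip ux-t)_+-\sum_{x\in G_{z'}}(\ip ux-t)_+
  =\sum_i(z_i-z_i')R_i(u,t)
\]
for functions $R_i$ that satisfy $|R_i|\le1$ and vanish unless $|t-4\ip ui|\le3$. For the same
reason, $R(u,t)=R(-u,-t)$. We take $L_p$ norms with respect to the uniform distribution of
$u$ and Lebesgue measure in $t$.

For each $(u,t)$, only $O(N/q)$ of the $R_i$ are nonzero, and all of them vanish unless
$|t|=O(q)$. So a random $z$ satisfies $\E\|\sum_iz_iR_i\|_4^4=O(N^2/q)$. At least half of all
$z$ obey twice this bound. Among them we greedily select $2^{\Omega(N)}$ vectors with
pairwise Hamming distance at least $N/4$.

Fix two selected vectors $z\ne z'$. Then $\|R\|_4^2=O(N/\sqrt q)$. The signed measure
$\sigma=G_z-G_{z'}$ has at least $N$ entries $\pm1$, all on $\mathbb Z^d$. Its projection
onto $u$ is the second derivative of $R(u,\cdot)$. Hence the Fourier transforms satisfy
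$|\hat\sigma(\rho u)|=\rho^2|\hat R(u,\rho)|$. Parseval's identity, polar coordinates and
Plancherel's theorem give
\[
  N\le(2\pi)^{-d}\int_{[-\pi,\pi]^d}|\hat\sigma|^2
  \le O(1)\,\E_u\int_0^{\pi\sqrt d}\rho^{d+3}|\hat R(u,\rho)|^2\,d\rho=O(\|R\|_2^2).
\]
By H\"older's inequality, $\|R\|_1\ge\|R\|_2^3/\|R\|_4^2=\Omega(\sqrt{Nq})$. The symmetry and
the support of $R$ now give $\E_u\sup_{t\ge0}|R(u,t)|=\Omega(\sqrt{N/q})$. For $t\ge0$ we
have
\[
  \sum_{x\in G_z}(\ip ux-t)_+=\max_{K\in\{0,\dots,2N\}}\big(S_{G_z}(u,K)-tK\big).
\]
Thus $D(G_z,G_{z'})=\Omega(\sqrt{N/q})$.

Now let $\tau$ be as in the statement. Capping its weights at $2N$ does not change
$S_\tau(u,K)$ for $K\le2N$. Rounding weights and coordinates to multiples of $\Gamma^{-3}$
changes these values by $O(1/\Gamma)$, which is negligible for large $q_0$. There are
$\Gamma^{O(s)}=2^{O(c_1N)}$ rounded sets. Each of them is closer than half the minimum
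pairwise distance to at most one selected $G_z$. If $c_1$ is small, some selected $G_z$ is
close to none of them, and we take it as $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a multiset. By Theorem~\ref{thm:move}, it can afterwards be perturbed into a set
at the price of a constant factor in $\eps$.

\emph{The instance.} Let $q=\lfloor c_2(\eps^2L)^{-1/(d+3)}\rfloor$ for a small constant
$c_2$. We have $q\ge q_0$ if the constant $c$ in the theorem is small enough. Let
$W=\Theta(LNq^2)$ be an upper bound on $L\sum_{x\in G}|x|^2$ for all sets $G$ as in
Lemma~\ref{lem:gadget}. Let $\Gamma$ be an integer that is a large constant times $W$. Then
$\Gamma=\eps^{-O(1)}$. We take $G$ and $s$ from the lemma.

We choose $g=\lfloor k/2\rfloor$ \emph{sites} at pairwise distance at least $3Z$, where $Z$
is very large in terms of all other parameters. For each color and each site $o$ we create a
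\emph{block} of points of that color. It contains $o$ with multiplicity $\Gamma^{4L+4}$, and
for $j=1,\dots,L$ it contains $o+\Gamma^{-2j}G$ with multiplicity $\Gamma^{4j}$. The
resulting instance $\mu$ has $\ell k\eps^{-O(L)}$ points. Sending a block to its site costs
at most $W$.

The \emph{$j$-th magnification} at $o$ maps $x$ to $\Gamma^{2j}(x-o)$ and multiplies weights
by $\Gamma^{-4j}$. It preserves costs. The \emph{$j$-th shell} at $o$ consists of the points
whose magnified norm lies in $(1/\Gamma,\Gamma]$. All shells are disjoint, and the part of a
block in its $j$-th shell magnifies to $G$.

Suppose that $\nu$ is a $(k,\eps)$-color coreset of size at most $\ell gLs/4$. We derive a
contradiction from two queries. This proves the theorem, since
$\ell gLs=\Omega(\ell kLq^d/\log(1/\eps))$. Unused centers get load zero.

\emph{The first query.} We open the sites and give each of them the loads of its blocks. The
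cost of $\mu$ is at most $\ell gW$, so that of $\nu$ is at most $2\ell gW$. An optimal
assignment splits $\nu$ into parts $\nu_b$, one for each block $\mu_b$ and of the same total
weight. At least three quarters of the parts cost at most $8W$. Moreover, for some $j$ the
$j$-th shells together contain at most $\ell gs/4$ atoms of $\nu$. We fix this $j$. Call $b$
\emph{poor} if $\nu_b$ costs at most $8W$ and has at most $s$ atoms in its $j$-th shell. At
least half of the blocks are poor.

For $\tau\in\{\mu_b,\nu_b\}$, define $S^*_\tau(u,K)$ like $S(u,K)$, but for the $j$-th
magnification of $\tau$ and with total weight exactly $K$. Let $b$ be poor and $K\le2N$.
After magnification, the atoms of norm above $\Gamma$ contribute at most $8W/\Gamma$ in
absolute value. The atoms of norm at most $1/\Gamma$ contribute at most $2N/\Gamma$. The
latter have total weight at least $\Gamma^4-8W\Gamma^2\ge2N$, so they can fill up any smaller
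weight to exactly $K$. Hence $S^*_\tau$ agrees with the function $S$ of the magnified shell up
to an error of $O(W/\Gamma)$. Lemma~\ref{lem:gadget} gives
\[
  \E_u\max_{K\in\{0,\dots,2N\}}\big|S^*_{\mu_b}(u,K)-S^*_{\nu_b}(u,K)\big|
  \ge\frac{c_1}2\sqrt{N/q}\qquad\text{for every poor }b.
\]
We sum this over the poor blocks and fix a direction $u$ that attains at least the average.
For each poor block we choose a maximizing $K_b$. We keep the blocks whose differences have
the sign with the larger total, and set $K_b=0$ for all other blocks. Then
\begin{equation}\label{eq:signal}
  \Big|\sum_b\big(S^*_{\mu_b}(u,K_b)-S^*_{\nu_b}(u,K_b)\big)\Big|
  \ge\frac{c_1}{8}\,\ell g\sqrt{N/q}.
\end{equation}

\emph{The second query.} Next to each site $o$ we open the center
$o+\Gamma^{-2j}q\sqrt L\,u$. For each block $b$ we transfer the integer load $\Gamma^{4j}K_b$
from the site to this center. The cost of $\mu$ is still $O(\ell gW)$. Write $\cost^{(1)}$
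and $\cost^{(2)}$ for the costs of the two queries. We claim that
\begin{equation}\label{eq:difference}
  \cost^{(2)}(\nu)-\cost^{(1)}(\nu)
  =\sum_b\big(K_bq^2L-2q\sqrt L\,S^*_{\nu_b}(u,K_b)\big)+o(1),
\end{equation}
and that the same holds for $\mu$. Here $o(1)$ refers to $Z\to\infty$ and is uniform in
$\nu$.

Reassigning a unit of weight at $x$ from $o$ to $o+v$ changes the cost by
$|v|^2-2\ip v{x-o}$. Doing this optimally inside each $\nu_b$ shows that the left side of
\eqref{eq:difference} is at most the sum on the right.

For the converse, take an optimal assignment for the second query and redirect the load of
each new center to its site. The result is feasible for the first query, so it costs at least
$\cost^{(1)}(\nu)$. It remains to bound the linear terms. All costs involved are bounded
independently of $Z$. So, in either assignment, the weight that lies farther than $Z$ from
its assigned site has total $o(1)$, and so does the weighted sum of these distances. Apart
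from such weight, whatever is sent to the new center of block $b$ lies within distance $Z$ of
its site and belongs to $\nu_b$. The exceptional weight thus contributes $o(1)$ to the linear
terms. Replacing it by other weight from $\nu_b$ changes them by $o(1)$ as well, by the
Cauchy--Schwarz inequality. So the linear term of block $b$ is at most
$2q\sqrt L\,S^*_{\nu_b}(u,K_b)+o(1)$. This proves \eqref{eq:difference}, and the argument for
$\mu$ is the same.

The coreset answers both queries with error $O(\eps\ell gW)$. By \eqref{eq:signal} and
\eqref{eq:difference}, for large $Z$ this requires
\[
  q\sqrt L\cdot\sqrt{N/q}=O(\eps LNq^2),\qquad\text{that is,}\qquad
  \eps^2L\,q^{d+3}=\Omega(1).
\]
This contradicts the choice of $q$ if $c_2$ is small enough.
\end{proof}

\end{document}
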